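# Recoverable Robust Knapsacks: How Much Recovery Makes Them Approximable

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the recoverable robust knapsack problem, a subset of $n$ items is chosen before one of $r$ scenarios reveals the weights and profits. Afterwards, $k$ items may be removed and $\ell$ items added. We determine how the approximability of this problem depends on the recovery budgets $k,\ell\ge 1$ when the scenarios are part of the input.

If $k,\ell\ge\ln r$, a polynomial-time cutting plane algorithm achieves the ratio $O(\sqrt{n/(k+\ell)})$. The exponent $1/2$ is optimal, unless **P** = **NP**, for all nondecreasing, efficiently computable budgets with $k+\ell\le n^{1-\gamma}$, where $\gamma>0$ is fixed.

We also give an approximation scheme whose running time has an exponent linear in $n/\min\{k,\ell\}$. It is a PTAS, for arbitrary weights, profits and numbers of scenarios, as soon as both budgets are fixed fractions of $n$. If either budget is at most $n^{1-\gamma}$, there is no PTAS unless **P** = **NP**. In that range, the Exponential Time Hypothesis also rules out any smaller power of $n/\min\{k,\ell\}$ in the exponent.

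**keywords:** recoverable robustness, knapsack, approximation algorithms, inapproximability, disjunctive inequalities

## 1 Introduction

**Motivation** Büsing, Koster and Kutschka [6] model admission control on a link as a knapsack problem with limited recovery. The operator promises service to a set of customers. Once the demands are known, up to $k$ promises may be broken and up to $\ell$ further customers may be served.

Their complexity results suggest that recovery might also make the problem easier to solve. For $\ell=0$ they exclude every approximation ratio, but for positive $\ell$ their lower bound is only $(\ell+1)/\ell$. Their experiments use much larger budgets, namely fixed percentages of the number of items. This raises the question of which guarantee a given amount of recovery allows.

The main obstacle is a very profitable item that needs almost the whole link. A first stage solution must either leave room for this item or supply enough profit without it. Every scenario thus imposes a disjunction, and the disjunctions of different scenarios interact.

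**Related Results** Recoverable robustness is due to Liebchen et al. [18]. The knapsack problem with profit scenarios and no recovery was studied by Yu [24]. The closest earlier work is [6]. Besides the lower bounds above, it contains a pseudo-polynomial algorithm for a fixed number of scenarios and a class of extended cover inequalities.

Later work includes formulations and exact methods for budgeted uncertainty [4, 5], bounds and approximate solutions for polyhedral cost uncertainty [15], and completeness results in the polynomial hierarchy [13]. We know of no published approximation guarantee for the general model of [6] with an unbounded number of scenarios. The techniques we borrow are credited where they are used.

**Model and Notation** For a vector $a$ and a set $X$ we write $a(X)=\sum_{i\in X}a_i$. The vector $a_X$ agrees with $a$ on $X$ and is zero elsewhere. We put $s^+=\max\{s,0\}$.

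**Definition 1.1** ($(k,\ell)$-rrKP [6])**.** An instance consists of items $N=\{1,\dots,n\}$, budgets $k,\ell\le n$, and a set $\mathcal S$ of $r$ scenarios. The first stage and each scenario $S$ have nonnegative integer profits, weights and a capacity, denoted by $(p^0,w^0,c^0)$ and $(p^S,w^S,c^S)$. A *recovery* of $X\subseteq N$ in $S$ is a set $Y$ with
$$w^S(Y)\le c^S,\qquad |X\setminus Y|\le k,\qquad |Y\setminus X|\le \ell .$$
The set $X$ is *feasible* if $w^0(X)\le c^0$ and $X$ has a recovery in every scenario. The task is to find a feasible $X$ that maximizes
$$p(X)=p^0(X)+\min_{S\in\mathcal S}\ \max\{p^S(Y): Y\text{ is a recovery of }X\text{ in }S\}.$$

We assume $k,\ell\ge1$ throughout and put $h=\min\{k,\ell\}$. The encoding length of an instance is $|I|$. An algorithm has *ratio* $\rho$ if it returns a feasible $X$ with $p(X)\ge \mathrm{OPT}/\rho$. Our algorithms also return recoveries that attain this value. Our lower bounds apply even to algorithms that return only $X$.

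In the lower bounds, $k=k(n)$ and $\ell=\ell(n)$ are *budget functions*: they are nondecreasing, computable in polynomial time, and take values in $\{1,\dots,n\}$.

We use the Chernoff bounds in the following form. If $Z$ is a sum of independent variables in $[0,1]$ with $\mathbb EZ\le\mu$, then for $0<\eta\le1$ and $t\ge\mu$,
$$\Pr[Z\ge \mathbb EZ+\eta\mu]\le e^{-\eta^2\mu/3},\quad \Pr[Z\le \mathbb EZ-\eta\mu]\le e^{-\eta^2\mu/2},\quad \Pr[Z\ge t]\le (e\mu/t)^t. \tag{1}$$
Our random experiments treat the items independently. They are analyzed only by (1), Markov's inequality and a union bound. Raghavan's pessimistic estimators [21] therefore make them deterministic.

**Results** We begin with lower bounds for budget functions (Section 2). If $k+\ell\le n^{1-\gamma}$, the ratio $(n/(k+\ell))^{1/2-\varepsilon}$ is **NP**-hard to achieve. If only $h\le n^{1-\gamma}$, some constant ratio is still **NP**-hard.

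We then match the first bound by a deterministic polynomial-time algorithm (Section 3). Its ratio is $O(\sqrt{n/(k+\ell)})$ for $k,\ell\ge \ln r$. For smaller budgets it loses a further factor $O(r^{2/k}(1+(\ln r)/\ell))$.

Finally, we compute a solution of value at least $(1-\varepsilon)\mathrm{OPT}$ in time $|I|^{O(n/(\varepsilon^4h))}$ (Section 4). This is a PTAS when both budgets are fixed positive fractions of $n$.

Thus the two budgets play different roles. Once both are at least logarithmic in $r$, the larger one governs the exponent of the best ratio. The smaller one governs the cost of an approximation scheme.

## 2 Inapproximability of the $(k,\ell)$-rrKP

Our first reduction lets the scenarios evaluate a monotone circuit. Such a circuit consists of input gates and of AND and OR gates with fan-in at most two. An empty AND is true and an empty OR is false. The circuit *accepts* a set of inputs if its output is true when exactly these inputs are true.

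We need an almost linear gap for the size of a smallest accepted set. The bounds of [1, 10] are subpolynomial (see [8] for an overview), so we include a proof of the statement we use. Umans [23] used dispersers to obtain polynomial gaps when negations are allowed, and Marx [19] used hashing inside monotone circuits. Our first step is the list recovery argument of Parvaresh and Vardy [20] and Guruswami and Rudra [14]. Our last step is self-composition, as in [1].

**Lemma 2.1.** *For every $\varepsilon>0$, a 3SAT formula $\varphi$ can be mapped in polynomial time to a monotone circuit with $G\ge|\varphi|$ gates and to integers $\omega$ and $\alpha$ with $G^{1-\varepsilon}\le\alpha\le G$, such that:*

1. *if $\varphi$ is satisfiable, some set of at most $\omega$ inputs is accepted;*
2. *otherwise, no set of at most $\alpha\omega$ inputs is accepted.*

*Proof.* Fix an integer $d\ge4$. After padding, $\varphi$ has $\nu>(2d)^d$ variables and at most $\nu$ clauses. Choose a prime $q\in[\nu^d,2\nu^d]$. The inputs of a first circuit are the $V=q^d$ points of $\mathbb F_q^d$.

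For a string $x\in\{0,1\}^i$ with $i\le\nu$, let $f_x(Z)=\sum_{j\le i}x_jZ^{j-1}$, and define the *windows*
$$W_s(x)=(f_x(s),f_x(s+1),\dots,f_x(s+d-1))\in\mathbb F_q^d\qquad(s\in\mathbb F_q).$$
Given a set $Y$ of inputs, let $A_0$ consist of the empty string, and let
$$A_i=\{x\in A_{i-1}\times\{0,1\}: W_s(x)\in Y\text{ for all }s\}.$$
Put $D=\lfloor q/(d\nu)\rfloor$ and call $Y$ *small* if $|Y|<D^d$.

*Step 1: if $Y$ is small, then $|A_i|<V$ for all $i$.* By counting coefficients, some nonzero polynomial $Q$ in $d$ variables, of degree less than $D$ in each, vanishes on $Y$. Let $i\ge1$ and $x\in A_i$. The polynomial $Q(f_x(Z),\dots,f_x(Z+d-1))$ has degree less than $q$ and vanishes on $\mathbb F_q$. Hence it is zero.

Let $\xi$ be a root of the irreducible polynomial $Z^q-Z-1$ over $\mathbb F_q$. Since $\xi^{q^j}=\xi+j$, we have $f_x(\xi+j)=f_x(\xi)^{q^j}$. Thus $f_x(\xi)$ is a root of $Q(T,T^q,\dots,T^{q^{d-1}})$. As $D\le q$, this polynomial is nonzero and has degree less than $V$. As $\nu\le q$, distinct strings in $A_i$ give distinct roots.

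*Step 2: the circuit.* Choose a prime $q'\in(\nu V^2,2\nu V^2]$ and define *fingerprints* $F_a(x)=f_x(a)\in\mathbb F_{q'}$ for $a\in\mathbb F_{q'}$. Two distinct strings of equal length agree in fewer than $\nu$ fingerprints. So if $Y$ is small, then for each $i$ some fingerprint is injective on $A_i$.

For a clause $C$, let $C(x)\in\mathbb F_2^3$ list the values of its variables, with unassigned variables read as zero. We call windows, fingerprints and clauses *tests*. Each test $\sigma$ is additive: there are constants $\sigma_i$ with $\sigma(x\beta)=\sigma(x)+\beta\sigma_i$ for $x\in\{0,1\}^{i-1}$ and $\beta\in\{0,1\}$.

For all tests $\sigma,\tau$ and values $u,v$ we build a gate $[i;\sigma=u;\tau=v]$. Its intended meaning is that some $x\in A_i$ has $\sigma(x)=u$ and $\tau(x)=v$. For $i=0$ the gate is the appropriate constant. For $i\ge1$ it is
$$\bigwedge_{a}\ \bigvee_{z,\beta}\Big(\langle\sigma=u\rangle\wedge\langle\tau=v\rangle\wedge\bigwedge_{s}\bigvee_{y\in\mathbb F_q^d}\big(\langle W_s=y\rangle\wedge y\big)\Big),$$
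where $\langle\sigma=u\rangle$ abbreviates $[i-1;F_a=z;\sigma=u-\beta\sigma_i]$. The output is
$$\bigwedge_a\ \bigvee_z\ \bigwedge_C\ \bigvee_{v\text{ satisfies }C}[\nu;F_a=z;C=v].$$
With fan-in two, the circuit has at most $V^{c}$ gates for an absolute constant $c$.

For every $Y$, a gate is true whenever its intended meaning holds. This follows by induction: for a witness $x\beta$, choose $z=F_a(x)$.

For small $Y$ the converse also holds by induction. Choose $a$ such that $F_a$ is injective on $A_{i-1}$. All true terms $\langle\cdot\rangle$ in a true bracket then refer to the same $x\in A_{i-1}$. So $x\beta$ lies in $A_i$ and has the required test values. By the same argument, a true output implies that a single string in $A_\nu$ satisfies all clauses.

If $\varphi$ is satisfiable, the circuit accepts the set of all windows of the nonempty prefixes of a satisfying assignment. This set has at most $\nu q$ elements. Otherwise, every accepted set has size at least
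$$D^d\ge q^{d-1}/(2d)^d>q^{d-3}\cdot\nu q .$$

*Step 3: composition.* Replace every input by a fresh copy of the circuit, and repeat until there are $d$ levels. This raises the minimum size of an accepted set to the power $d$. After adding idle gates, the result has $G=V^{c+d}$ gates. Both assertions hold with $\omega=(\nu q)^d$ and $\alpha=V^{d-3}$. Finally, $\alpha\ge G^{1-\varepsilon}$ if $d$ is large enough. □

**Theorem 2.2.** *Let $\gamma,\varepsilon>0$, and let $k,\ell$ be budget functions with $k+\ell\le n^{1-\gamma}$ for all large $n$. Unless $\mathbf P=\mathbf{NP}$, no polynomial-time algorithm for the $(k,\ell)$-rrKP has ratio $(n/(k+\ell))^{1/2-\varepsilon}$. This holds even if $p^0=0$ and $r\le n$.*

*Proof.* Apply Lemma 2.1. Write $s(n)=k(n)+\ell(n)$, and let $n$ be the least integer with $n>G\alpha\, s(n)$. It is polynomially bounded in $G$. By monotonicity, $n=G\alpha s+1$, where $s=s(n)$.

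Each gate receives a *group* of $M=\alpha s$ items. The one remaining item is *special*. All weights and profits not mentioned below are zero. In the first stage, the items of input gates have weight 1, and $c^0=\omega M$.

We describe the circuit by *rules* $(g,\Gamma)$, read as "if $g$ is true, so is some gate in $\Gamma$". An OR gate gives one rule, in which $\Gamma$ is its set of predecessors. An AND gate gives a rule $(g,\{g'\})$ for each predecessor $g'$. Each rule becomes a scenario with capacity $M$, in which

- the items of $g$ have weight 1,
- the items of the gates in $\Gamma$ have profit 1,
- the special item has weight $M$ and profit $M$.

One further scenario gives profit 1 to the items of the output gate. Thus $r\le2G+1\le n$.

Suppose that $\varphi$ is satisfiable. Take an accepted set of at most $\omega$ inputs, and let $X$ be the union of the groups of all true gates. In the scenario of $(g,\Gamma)$, keep $X$ if $g$ is true, and add the special item otherwise. This shows $\mathrm{OPT}\ge M$.

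Now let $X$ be any feasible set. Call a gate *active* if $X$ contains more than $s$ of its items. By the first stage capacity, at most $\alpha\omega$ inputs are active.

Suppose that $p(X)>3s$. Then the output gate is active. Consider a rule $(g,\Gamma)$ with $g$ active. Every recovery keeps an item of $g$, so it cannot contain the special item. If no gate of $\Gamma$ were active, its profit would be at most $2s+\ell\le3s$. Hence the active gates obey all rules. By induction along the circuit, all of them are true when the active inputs are true. So the active inputs are accepted.

An algorithm with ratio below $\alpha/3$ therefore decides $\varphi$: we test whether the active inputs of its solution are accepted. Since $n/s\le2G^2$ and $\alpha\ge G^{1-\varepsilon}$, we have $(n/s)^{1/2-\varepsilon}<\alpha/3$ for large $G$. □

The next result shows that one small budget already rules out a PTAS, even if the other budget equals $n$.

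**Theorem 2.3.** *There is an absolute constant $\rho_0>1$ with the following property. Let $\gamma>0$, and let $k,\ell$ be budget functions with $h\le n^{1-\gamma}$ for all large $n$. Then the ratio $\rho_0$ cannot be achieved in polynomial time, unless $\mathbf P=\mathbf{NP}$. Under the Exponential Time Hypothesis (ETH), it cannot be achieved in time $|I|^{O((n/h)^{\eta})}$ for any $\eta<1$.*

*Proof.* We use the following consequence of the quasi-linear PCP theorem [9] and the sparsification lemma [16]. There is a constant $\beta\in(0,1)$ such that, given a graph on $t$ vertices and an integer $a$ with $\beta t\le a\le t$, it is **NP**-hard to distinguish independence number at least $a$ from independence number less than $a-\beta t$. Under ETH, this cannot be done in time $2^{O(t^{\eta})}$ for any $\eta<1$.

Let $q=\lceil4/\beta\rceil$. As in the previous proof, choose a polynomially bounded $n$ with $n=tM+1$ and $M=q\,h(n)$. Each vertex receives a group of $M$ items, and there is one special item. Each edge $uv$, oriented arbitrarily, gives a scenario with the following pairs (weight, profit). Here $\Lambda=q(q+1)t$, and unspecified data are zero.

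| | items of $u$ | items of $v$ | special item | capacity |
|---|---|---|---|---|
| $\ell\le k$ | $(0,1)$ | $(1,q+1)$ | $(M,qM)$ | $M$ |
| $k<\ell$ | $(1,0)$ | $(q+1,\Lambda)$ | $(qM,\Lambda M)$ | $(q+1)M$ |

*Case $\ell\le k$.* Give the group items first stage weight 1, and let $c^0=(t-a)M$. The groups of a vertex cover of size $t-a$ have total profit at least $(q+1)M$: add the special item whenever $v$ is not in the cover.

Conversely, suppose that $X$ has fewer than $(1-2/q)M$ items in both groups of an edge. Since $\ell=M/q$, a recovery has fewer than $(1-1/q)M$ items in each. With or without the special item, its profit is less than $(q+1-1/q)M$. Any feasible $X$ that reaches this profit therefore yields a vertex cover of size at most $(t-a)/(1-2/q)\le t-a+\beta t$.

*Case $k<\ell$.* Give the group items first stage profit 1. Add a scenario in which only the special item has a profit, namely $\Lambda M$. The groups of an independent set of size $a$ have total profit $(\Lambda+a)M$: in the scenario of $uv$, add the special item whenever $v$ is not in the set.

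Conversely, call a vertex *heavy* if $X$ has more than $2M/q$ of its items. Suppose that both ends of an edge are heavy. Since $k=M/q$, a recovery keeps more than $M/q$ items of each. It then misses the special item and has at most $M-M/(q(q+1))$ items of $v$. This gives $p(X)\le tM+(\Lambda-t)M=\Lambda M$.

So if $p(X)\ge(\Lambda+a-t/q)M$, the heavy vertices are independent. Moreover, $X$ has at least $(a-t/q)M$ group items. Hence at least $a-3t/q\ge a-\beta t$ vertices are heavy.

In both cases the relative gap is bounded below by a positive constant that depends only on $q$. Since $|I|=t^{O(1)}$ and $n/h=O(t)$, both assertions follow. □

## 3 Disjunctive Inequalities and an Approximation Algorithm

We first replace each scenario, at a bounded loss, by one inequality and one two-term disjunction. We then satisfy all disjunctions approximately with a cutting plane method.

**Linear description of a scenario** Fix a profit target $P>0$ and integers $\alpha\ge2$ and $\lambda\ge\ell$. We consider one scenario and omit its superscript.

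For a capacity $\kappa\ge0$, let $a^\kappa_i=\min\{1,kw_i/\kappa\}$. For $\kappa=0$, this is read as 0 if $w_i=0$ and as 1 otherwise. Two facts follow directly from the definition.

- **(F1)** If deleting $j$ items from $X$ leaves weight at most $\kappa$, then $a^\kappa(X)\le j+k$.
- **(F2)** If $a^\kappa(X)\le\mu k$ with $\mu\le1$, then at most $k$ items of $X$ have $a_i^\kappa=1$. Deleting them leaves weight at most $\mu\kappa$.

Put $a=a^c$. An item $i$ is an *anchor* if $p_i\ge P/4$ and $w_i\le c$. If anchors exist, let $i_0$ be a lightest one and put $a'=a^{c-w_{i_0}}$.

An item $i$ is *good* if $w_i\le c/2$ and $4cp_i\ge Pw_i$. Let $T_0$ consist of the $\lambda$ most profitable good items, or of all good items if there are fewer. The scenario is *free* if $p(T_0)\ge P/(4\alpha)$. If it is not free, put $b_i=4\alpha\lambda p_i/P$ for good items outside $T_0$, and $b_i=0$ for all other items. Then $b\in[0,1]^n$.

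**Lemma 3.1.** *Let $X\subseteq N$.*

*(a) If $X$ has a recovery, then $a(X)\le2k$. If it has a recovery of profit at least $P$ and the scenario is not free, then*
$$\text{an anchor exists and } a'(X)\le3k,\qquad\text{or}\qquad b(X)\ge\alpha\lambda. \tag{2}$$

*(b) If $a(X)\le k/2$, then $X$ has a recovery. We can compute one whose profit is at least*

- *$P/4$, if an anchor exists and $a'(X)\le k$;*
- *$\min\{P/16,\ \ell P/(4\alpha\lambda)\}$, if the scenario is free;*
- *$\min\{P/16,\ b(X)P/(4\alpha\lambda)\}$, if it is not free.*

*Proof.* (a) The first claim is (F1). Let $Y$ be a recovery of profit at least $P$. If $Y$ contains an anchor $i$, then $(X\cap Y)\setminus\{i\}$ weighs at most $c-w_{i_0}$. So $a'(X)\le2k+1\le3k$ by (F1).

Otherwise, all items of $Y$ have profit below $P/4$. At most one of them is heavier than $c/2$. Those with $4cp_i<Pw_i$ have total profit at most $P/4$. Hence the good items of $Y$ have profit at least $P/2$, and $b(Y)\ge2\alpha\lambda-\lambda$. It follows that $b(X)\ge b(Y)-\ell\ge\alpha\lambda$.

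(b) A recovery exists by (F2). For the first bound, take $\{i_0\}\cup\{i\in X:a'_i<1\}$.

For the other bounds, let $T$ be any set of good items with $|T\setminus X|\le\ell$. It has a subset $T'$ of weight at most $c/2$ and profit at least $\min\{p(T),P/16\}$. Indeed, if $w(T)>c/2$, then a single item or a greedily chosen subset has weight in $(c/4,c/2]$, and hence profit at least $P/16$. By (F2), the set $T'\cup\{i\in X:a_i<1\}$ is a recovery. In a free scenario, let $T$ be the $\ell$ most profitable good items. Otherwise, let $T$ be the good items of $X$. □

**Separation of the disjunctions** We do not know which side of (2) an optimal solution satisfies. We therefore compute a fractional point that is spread over as many items as possible. The optimal solution can then contain only few of the items on which this point is small. This bound strengthens a disjunctive cut in the sense of Balas [3].

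**Lemma 3.2.** *Let $\alpha^2\max\{k,\lambda\}>4n$. Suppose we are given a polytope $K\subseteq[0,1]^n$ by rational inequalities, and a list of pairs $(a',b)$ of rational vectors in $[0,1]^n$. Assume that some $x^*\in K$ satisfies*
$$a'\cdot x^*\le3k\quad\text{or}\quad b\cdot x^*\ge\alpha\lambda\qquad\text{for every pair.}$$
*Then we can find $y\in K$ and $z$ with $0\le z\le y$ such that*
$$a'\cdot z\le6k\quad\text{or}\quad b\cdot z\ge\lambda/4\qquad\text{for every pair.} \tag{3}$$
*The running time is polynomial in $\alpha$ and the input length, whether or not $x^*$ exists.*

*Proof.* Let $\delta=1/\alpha$ and
$$\Phi(y)=\sum_{i\in N}\min\{y_i,2\delta\}-\delta^2\|y\|_2^2 .$$
In each round we maximize $\Phi$ over the current polytope $K$, and we stop if $K$ is empty. With auxiliary variables for the minima, this is a convex quadratic program. It can be solved exactly in polynomial time [17].

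Let $y$ be the maximizer and put $z_i=\min\{y_i,\delta\}$. If (3) holds, we are done. Otherwise, we add an inequality to $K$ that keeps $x^*$ and cuts off $y$.

Let $L=\{i:y_i<\delta\}$ and $H=N\setminus L$. We claim that
$$x^*(L)\le3\delta n. \tag{4}$$
Consider $y'=(1-\delta)y+\delta x^*\in K$. For $i\in L$ we have $y'_i<2\delta$. For all $i$ we have $\min\{y'_i,2\delta\}\ge(1-\delta)\min\{y_i,2\delta\}$. The quadratic term changes by at most $\delta^2n$. Hence
$$0\ge\Phi(y')-\Phi(y)\ge\delta x^*(L)-2\delta^2n-\delta^2n,$$
which is (4).

Now take a pair with $a'\cdot z>6k$ and $b\cdot z<\lambda/4$. Since $z$ equals $y$ on $L$ and $\delta$ on $H$,
$$b_L\cdot y<\lambda/4,\qquad b(H)<\alpha\lambda/4,\qquad \delta a'(H)\le a'\cdot z .$$
In particular, $b\cdot x^*\ge\alpha\lambda$ implies $b_L\cdot x^*>3\alpha\lambda/4$.

*Case 1: $\alpha^2\lambda>4n$.* By (4), $b_L\cdot x^*<3\alpha\lambda/4$. So $x^*$ satisfies $a'\cdot x\le3k$, and we add this inequality. The point $y$ violates it by at least $3k$.

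*Case 2: $\alpha^2k>4n$.* We add
$$a'\cdot x\ \le\ 3k+\big(3\delta n+a'(H)\big)\,\frac{4\,b_L\cdot x}{3\alpha\lambda}. \tag{5}$$
If $a'\cdot x^*\le3k$, then $x^*$ satisfies (5). Otherwise, the fraction exceeds 1 at $x^*$, while $a'\cdot x^*\le3\delta n+a'(H)$ by (4). So $x^*$ satisfies (5) in either event.

At $y$, the left side of (5) is at least $a'\cdot z$. The right side is at most
$$3k+\delta^2n+\delta a'(H)/3\ \le\ 13k/4+(a'\cdot z)/3 .$$
As $a'\cdot z>6k$, the violation is at least $3k/4$.

It remains to count the rounds. The cuts depend on $y$ only through $L$, so their encoding lengths stay polynomial. The coefficients of the variables have absolute value at most $2n$. The next maximizer $y''$ therefore has distance at least $1/(3n^{3/2})$ from $y$. Strong concavity gives
$$\Phi(y'')\le\Phi(y)-\delta^2\|y''-y\|_2^2\le\Phi(y)-\delta^2/(9n^3).$$
Since $\Phi$ varies by at most $3\delta n$ on the cube, there are $O(\alpha n^4)$ rounds. □

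**Theorem 3.3.** *For $k,\ell\ge1$, the $(k,\ell)$-rrKP has a deterministic polynomial-time algorithm with ratio*
$$O\!\left(r^{2/k}\Big(1+\frac{\ln r}{\ell}\Big)\sqrt{\frac{n}{k+\ell}}\right).$$
*For $k,\ell\ge\ln r$, this is $O(\sqrt{n/(k+\ell)})$.*

*Proof.* Put
$$\theta=\lceil20(8r)^{2/k}\rceil,\qquad \lambda=\max\{\ell,\lceil32\theta\ln(8r)\rceil\}.$$
Let $\alpha\ge2$ be the least integer with $\alpha^2\max\{k,\lambda\}>4n$. Then $\alpha=O(\sqrt{n/(k+\ell)})$.

Let $X^*$ be optimal, with $\mathrm{OPT}=p^0(X^*)+P^*$. By Lemma 3.1(a), its incidence vector lies in
$$K_0=\{x\in[0,1]^n:\ w^0\cdot x\le c^0,\ \ x_i=0\text{ if }w^0_i>c^0,\ \ a^S\cdot x\le2k\ \text{ for all }S\}.$$

To *sample* a point $z\in K_0$, we put each item $i$ into $X$ independently with probability $z_i/\theta$. By Markov's inequality, $w^0(X)>c^0$ has probability at most $1/20$. By (1), $a^S(X)>k/2$ has probability at most $(4e/\theta)^{k/2}\le1/(8r)$. If none of these events occurs, $X$ is feasible. We approximate the two parts of OPT separately.

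*First stage profit.* Let $z$ maximize $p^0$ over $K_0$, with value $U\ge p^0(X^*)$. If an item with $z_i>0$ has $p_i^0\ge U/(16\theta)$, take it alone. This is feasible because $k\ge1$. Otherwise sample $z$. By (1), $p^0(X)<U/(2\theta)$ has probability at most $e^{-2}$. The failure probabilities sum to less than $1/2$.

*Scenario profit.* We may assume $P^*>0$. By trying all powers of two up to the sum of all profits, we may also assume $P^*/2<P\le P^*$.

Form $K$ from $K_0$ by adding $b^S\cdot x\ge\alpha\lambda$ for every scenario that is not free and has no anchor. Apply Lemma 3.2 to $K$ and the pairs of the other scenarios that are not free. Lemma 3.1(a) shows that $X^*$ can serve as $x^*$.

The resulting point $z$ lies in $K_0$. By its construction, $z\ge y/\alpha$, so the added inequalities give $b^S\cdot z\ge\lambda$. Hence every scenario that is not free satisfies one side of (3), and it has an anchor if it relies on the first side.

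Now sample $z$. By (1):

- if $a'\cdot z\le6k$, then $a'(X)>k$ has probability at most $(6e/\theta)^k\le1/(8r)$;
- if $b\cdot z\ge\lambda/4$, then $b(X)<\lambda/(8\theta)$ has probability at most $e^{-\lambda/(32\theta)}\le1/(8r)$.

The failure probabilities again sum to less than $1/2$. For a successful outcome, Lemma 3.1(b) gives in every scenario a recovery of profit at least
$$\min\Big\{\frac{P}{32\alpha\theta},\ \frac{\ell P}{4\alpha\lambda}\Big\}.$$
We derandomize both experiments and return the solution with the best computed value. Its ratio is $O(\alpha(\theta+\lambda/\ell))$, as claimed. □

Some loss for small $k$ is unavoidable, as a construction of Chekuri and Khanna [7] shows. Fix $k$, and let the items be the vertices of a graph, with $p^0=1$, $w^0=0$ and no scenario profits. For each set of $k+1$ vertices that contains an edge, create a scenario of capacity 0 in which exactly these vertices have positive weight. A set of more than $k$ items is then feasible if and only if it is independent. The ratio $n^{1-\varepsilon}$ is **NP**-hard for independent sets [25]. It is therefore **NP**-hard here, even for $\ell=n$.

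## 4 An Approximation Scheme

For a ratio close to 1, we replace cutting by branching. As in the classical knapsack schemes [11], a branch fixes the most profitable items of a solution. We cannot afford to branch on every scenario, so we branch only if this substantially lowers an entropy objective. Arguments of this kind are familiar from approximation algorithms for dense problems and for constraint satisfaction [2, 12, 22].

Let $1/\varepsilon\ge7$ be an integer, and put $m=\varepsilon h/22$. Until Theorem 4.3 we assume
$$h\ge C\varepsilon^{-3}\ln(2r) \tag{6}$$
for a sufficiently large absolute constant $C$.

We treat the first stage as an additional scenario $0$ with budgets $k_0=\ell_0=0$. For $S\in\mathcal S$ we put $k_S=k$ and $\ell_S=\ell$. As before, let $\mathrm{OPT}=p^0(X^*)+P^*$. By trying zero and the powers of $1+\varepsilon$, we may assume that we know targets $P_0$ and $P$ with
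$$P_0\le p^0(X^*)\le(1+\varepsilon)P_0,\qquad P\le P^*\le(1+\varepsilon)P .$$
Put $P_S=P$ for $S\in\mathcal S$.

Let $S\in\mathcal S\cup\{0\}$ and $B\subseteq N$ with $|B|\le1/\varepsilon$. We define $R_{S,B}$ as the set of all $x\in[0,1]^n$ that have a *witness* $v\in[0,1]^n$ with
$$\begin{aligned}
&v_i=1\ \text{ for } i\in B, && v_i=0\ \text{ for } i\notin B \text{ with } p^S_i>\varepsilon p^S(B),\\
&w^S\cdot v\le c^S, && p^S\cdot v\ge P_S,\\
&\textstyle\sum_i(x_i-v_i)^+\le k_S, && \textstyle\sum_i(v_i-x_i)^+\le\ell_S .
\end{aligned}$$
This polytope has a linear description of polynomial size in extended variables.

For every $S$, the incidence vector of $X^*$ lies in some $R_{S,B}$. The witness is an optimal recovery, or $X^*$ itself if $S=0$. The set $B$ consists of its $1/\varepsilon$ most profitable items, or of all its items if there are fewer.

**Lemma 4.1.** *In time $|I|^{O(n/(\varepsilon^4h))}$ we can find a point $x\in[0,1]^n$ and, for every $S\in\mathcal S\cup\{0\}$, a set $B$ and a point $x'\in R_{S,B}$ with*
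$$\Delta(x,x'):=\sum_{i:\,x_i\ne x'_i}\frac{(x_i-x'_i)^2}{\max\{x_i,x'_i\}}\le\varepsilon^2m .$$

*Proof.* Let $\mathcal H(x)=-\sum_ix_i\ln x_i$, so that $0\le\mathcal H\le n$ on the cube. The second derivative of $-s\ln s$ is $-1/s$. Hence
$$\mathcal H\Big(\frac{x+x'}2\Big)\ge\frac{\mathcal H(x)+\mathcal H(x')}2+\frac{\Delta(x,x')}8. \tag{7}$$
Let $\Psi$ be a separable, concave, piecewise linear function of polynomial size with $|\Psi-\mathcal H|\le1$. For an intersection $K$ of polytopes $R_{S,B}$, we can compute $\operatorname{val}(K)=\max_K\Psi$ by linear programming. We put $\operatorname{val}(\emptyset)=-\infty$. Let $D=\varepsilon^2m/8$. By (6), $D\ge4$.

We build a tree with root $[0,1]^n$. A node $K$ is *stable* if for every $S$ there is a set $B$ with
$$\operatorname{val}(K\cap R_{S,B})\ge\operatorname{val}(K)-D .$$
Stable nodes are leaves. At any other node, choose a scenario $S$ for which the condition fails. The children are the nonempty polytopes $K\cap R_{S,B}$.

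The value drops by more than $D$ along every edge. So the depth is at most $(n+2)/D=O(n/(\varepsilon^3h))$. Each node has at most $(n+1)^{1/\varepsilon}$ children, which gives the time bound. A node that contains $X^*$ is either stable or has a child that contains $X^*$. Thus a stable node $K$ exists.

Let $x$ maximize $\Psi$ over $K$. For each $S$, take $B$ as in the stability condition, and let $x'$ maximize $\Psi$ over $K\cap R_{S,B}$. The midpoint of $x$ and $x'$ lies in $K$, so (7) gives
$$\Psi(x)+1\ge\Psi(x)-D/2-1+\Delta(x,x')/8 .$$
Therefore $\Delta(x,x')\le4D+16\le8D$. □

**Lemma 4.2.** *From the output of Lemma 4.1 we can compute in polynomial time a feasible solution, together with recoveries, of total profit at least $(1-6\varepsilon)(P_0+P)$.*

*Proof.* Draw independent uniform numbers $U_i\in[0,1]$. Let $\tilde x=(1-2\varepsilon)x$ and $X=\{i:U_i<\tilde x_i\}$. For each $S\in\mathcal S\cup\{0\}$ we construct a set $Y^S$ close to $X$. The first stage solution will be $Y^0$. Fix $S$, together with $B$, $x'$ and a witness $v$, and omit the superscripts.

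*Step 1: adapting the witness to $x$.* Let
$$E=\{i:|x_i-x'_i|>\varepsilon\max\{x_i,x'_i\}\}.$$
The bound on $\Delta$ gives $x(E)\le m$ and $x'(E)\le m$. For $i\notin E$ we can write $\tilde x_i=s_ix'_i$ with $s_i\in[1-3\varepsilon,1-\varepsilon]$. For $i\in E$ put $s_i=1-\varepsilon$. Define $u_i=s_iv_i$.

Outside $E$ we have $\tilde x_i-u_i=s_i(x'_i-v_i)$. On $E$ we have $\tilde x_i\le x_i$ and $u_i\le(1-\varepsilon)(v_i-x'_i)^++x'_i$. Hence
$$\sum_i(\tilde x_i-u_i)^+\le(1-\varepsilon)k_S+m,\qquad \sum_i(u_i-\tilde x_i)^+\le(1-\varepsilon)\ell_S+m .$$
For $V=\{i:U_i<u_i\}$, these two sums are the expected sizes of $X\setminus V$ and $V\setminus X$.

*Step 2: small items.* Let $W=w\cdot v-w(B)$ and $\Pi=p\cdot v$. Split the items $i\notin B$ with $v_i>0$ into two sets. The set $H$ contains those with $w_i>W/m$ or $p_i>\Pi/m$, and $T$ contains the rest. Then $v(H)\le2m$.

By (1), each of the following five inequalities fails with probability at most $e^{-\varepsilon^2m/12}$:
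$$|X\setminus V|\le(1-\tfrac\varepsilon2)k_S+2m,\qquad |V\setminus X|\le(1-\tfrac\varepsilon2)\ell_S+2m,\qquad |V\cap H|\le4m,$$
$$w(V\cap T)\le(1-\varepsilon)\,w_T\cdot v+\varepsilon W,\qquad p(V\cap T)\ge(1-3\varepsilon)\,p_T\cdot v-\varepsilon\Pi .$$
For the last two we measure in units of $W/m$ and $\Pi/m$. They are trivial if the unit is zero. By (6), all these inequalities hold for all $S$ at once with probability at least $1/2$. We compute such an outcome by pessimistic estimators. This is possible because only $r+3$ intervals of each $U_i$ need to be distinguished.

*Step 3: large items.* Consider the linear program
$$\max\{p\cdot g:\ g\in[0,1]^H,\ \ w\cdot g\le(1-\varepsilon)\,w_H\cdot v,\ \ g(H)\le2m\}.$$
The point $(1-\varepsilon)v_H$ is feasible. An optimal vertex has at most two fractional entries, and each item of $H$ has profit at most $\varepsilon p(B)\le\varepsilon\Pi$. Rounding down gives a set $A\subseteq H$ that satisfies both constraints and has $p(A)\ge(1-\varepsilon)\,p_H\cdot v-2\varepsilon\Pi$.

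Let $Y^S=B\cup A\cup(V\cap T)$. Then
$$w(Y^S)\le w(B)+(1-\varepsilon)W+\varepsilon W\le c,\qquad p(Y^S)\ge(1-6\varepsilon)\Pi\ge(1-6\varepsilon)P_S .$$
Moreover, $|V\setminus Y^S|\le4m$ and $|Y^S\setminus V|\le1/\varepsilon+2m\le3m$. It follows that
$$|X\setminus Y^S|\le(1-\tfrac\varepsilon2)k_S+6m,\qquad |Y^S\setminus X|\le(1-\tfrac\varepsilon2)\ell_S+5m .$$

*Step 4: the budgets.* Recall that $k_0=\ell_0=0$ and $11m=\varepsilon h/2$. For $S\in\mathcal S$ we obtain
$$|Y^0\setminus Y^S|\le|Y^0\setminus X|+|X\setminus Y^S|\le(1-\tfrac\varepsilon2)k+11m\le k .$$
In the same way, $|Y^S\setminus Y^0|\le\ell$. So $Y^0$ is feasible, and each $Y^S$ is a recovery of it. □

**Theorem 4.3.** *For $k,\ell\ge1$ and $\varepsilon\in(0,1)$, a feasible solution of the $(k,\ell)$-rrKP with total profit at least $(1-\varepsilon)\mathrm{OPT}$ can be computed deterministically in time*
$$|I|^{O\left(n/(\varepsilon^4\min\{k,\ell\})\right)} .$$
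*In particular, for every fixed $\beta>0$ there is a PTAS for the instances with $k,\ell\ge\beta n$.*

*Proof.* After rescaling $\varepsilon$, it suffices to reach $(1-7\varepsilon)\mathrm{OPT}$. If (6) holds, apply Lemmas 4.1 and 4.2 to every pair of targets, and keep the best result. Pairs for which the tree has no stable node are skipped. The right pair gives at least $(1-6\varepsilon)\mathrm{OPT}/(1+\varepsilon)\ge(1-7\varepsilon)\mathrm{OPT}$.

If (6) fails, then $4^n\le(2r)^{O(n/(\varepsilon^3h))}$. In this case we enumerate all first stage solutions and, separately in each scenario, all their recoveries. □

## 5 Conclusion

We determined how recovery improves the approximability of the knapsack problem with discrete scenarios. For budget functions with $k,\ell\ge\ln r$ and $k+\ell\le n^{1-\gamma}$, the best polynomial-time ratio, as a power of $n/(k+\ell)$, has exponent exactly $1/2$, unless **P** = **NP**. One linear budget gives a constant ratio if both budgets are at least $\ln r$. Two linear budgets give a PTAS for any number of scenarios. Neither algorithm exceeds a capacity or a recovery budget.

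Our lower bounds do not cover budgets that are $o(n)$ but $n^{1-o(1)}$. The exact joint dependence on $r$, $n$ and $\ell$ for sublogarithmic $k$ also remains open. We have not implemented the algorithms, and the exponent of the approximation scheme is large. It would be worth testing whether the inequalities (5) help in a branch-and-cut code.
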